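# Result-Sensitive Binary Search without Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *predecessor* problem with noisy comparisons: given a sorted list and a query $q$, find the index $k$ of the largest element not exceeding $q$, with error tolerance $Q$. Epa, Gan and Wirth did this with $O(\log\frac kQ)$ comparisons in expectation, and Gan, Wirth and Zhang found the optimal coefficient of $\log k$. Both results assume independent errors with a known rate.

We remove both assumptions. The errors may form an arbitrary sequence, provided that the decision to corrupt an answer is made before the corresponding question is drawn. Our randomised algorithms return a wrong index with probability at most $Q$ on *every* such sequence. They halt once the errors so far can be compressed by about $\log\frac kQ$ bits. The first algorithm meets this bound on every run, with an overhead logarithmic in the number of comparisons. The second has a constant overhead, up to an exponential tail. A lower bound matches it to within a constant number of bits. That bound applies to all algorithms with the same error guarantee, even those that ask arbitrary yes/no questions.

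In particular, one algorithm, knowing nothing about the noise, makes at most $(1+o(1))\log\frac kQ/(1-\bar H)$ comparisons, almost surely as $k/Q\to\infty$, under every stationary ergodic error process of entropy rate $\bar H<1$. For independent errors with a known rate, we replace the $o(\log k)$ term of Gan, Wirth and Zhang by $O(\log\frac1Q)$.

**Keywords and phrases** Fault-tolerant search, predecessor queries, correlated errors, individual sequences, martingales

## 1 Introduction

Let $L$ be a sorted list of $n\ge2$ distinct elements, where $n=\infty$ is allowed. For a query $q$, we seek $k=\max\{i\mid L[i]\le q\}$. As in [8], we assume that this index exists. The *cost* $T$ of a run is its number of comparisons. The error tolerance is $Q\in(0,1/2]$, and logarithms are binary.

*Question $i$* asks whether $L[i]\le q$. If the predecessor index is $x$, its true answer is

$$\sigma_i(x)=\begin{cases}+1& i\le x,\\ -1& i>x.\end{cases}$$

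If the $t$-th question is $i$, the oracle replies $y_t=z_t\,\sigma_i(k)$, where $z_t=-1$ marks an error and $z_t=+1$ a correct reply. We call $z=z_1z_2\cdots$ the *error sequence*. In the Noisy Comparison Model of Feige et al. [9], the $z_t$ are independent and equal $+1$ with a known probability $p>1/2$.

We assume only the following.

> **Standing assumption.** The value $z_t$ is fixed before the algorithm tosses the coins that select its $t$-th question. Otherwise it may depend arbitrarily on $k$ and on the entire past.

An algorithm is *$Q$-safe* if, for every $k$ and every such oracle, it returns an index other than $k$ with probability at most $Q$.

Some such assumption is necessary, since an unrestricted oracle that sees the current question can imitate any other target. Also, a safe algorithm cannot promise to halt on every error sequence: if the $z_t$ are fair coins, the replies say nothing about $k$. Whenever a $Q$-safe algorithm halts almost surely, it is correct with probability at least $1-Q$.

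### 1.1 Applications

Noisy comparisons are often used to model human judgements and unreliable tests. Errors in these settings tend to cluster: a worker tires, or a machine has a bad spell. An algorithm that counts every reply as fresh evidence can then be wrong far more often than its tolerance suggests.

Clustering can also make search cheaper. Suppose that an oracle alternates between long spells of guessing, which occupy 90% of the time, and long spells of perfect accuracy. Independent errors at the same overall rate of 45% cost about 138 comparisons per bit of $k$. Our algorithm pays close to 10, without being told about the spells.

### 1.2 Previous Innovation

Let $I(p)=1+p\log p+(1-p)\log(1-p)$. Let $\ell(k)=\log k+\log\log k+\cdots$, where the sum includes only the positive terms.

In the Noisy Comparison Model, Epa, Gan and Wirth [8, Theorem 2] obtained the *result-sensitive* expected cost $O(\log\frac kQ)$. Dereniowski et al. [7] obtained the same order for unbounded search. Gan, Wirth and Zhang [10] improved this to $\ell(k)/I(p)+o(\log k)$ when $\log\frac1Q=o(\log k)$. They also showed that the leading term can be reduced by a factor $1-Q$, and no further.

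### 1.3 The Open Question

These results use independence and the value of $p$ both for correctness and for cost. Can result-sensitive search be made correct for every error sequence? If so, what does it cost on each individual sequence, and do comparisons lose anything against more general questions?

### 1.4 Our Contributions

A *prior* $\mu$ assigns a positive number $\mu(x,u)$ to every index $x$ and finite $\pm1$ string $u$, so that

$$\mu(x,u)=\mu(x,u{+})+\mu(x,u{-}),\qquad \sum_x\mu(x,\emptyset)=1 .$$

For example, a distribution $\pi$ on indices and a law $\nu$ on sequences give the product $(\pi\times\nu)(x,u)=\pi(x)\nu(u)$, where $\nu(u)$ is the probability of the prefix $u$. The prior is a design parameter. We do not assume that $k$ or $z$ follows it.

Define the *score* after $t$ comparisons, and its first-passage time, by

$$\Gamma_t=t-\log\frac1{\mu(k,z_1\cdots z_t)},\qquad \tau(b)=\min\{t\mid \Gamma_t\ge b\},$$

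with $\min\emptyset=\infty$. For a product prior, $\Gamma_t\ge\log\frac1Q$ says that the code associated with $\nu$ shortens $z_1\cdots z_t$ by at least $\log\frac1{\pi(k)Q}$ bits.

▶ **Theorem 1.** *For every prior, there is a $Q$-safe comparison algorithm that, on every run, halts no later than the first $t\ge1$ with $\Gamma_t\ge\log\frac{t(t+1)}Q$.*

Our main result reduces the overhead $\log(t(t+1))$ to a constant, up to an exponential tail.

▶ **Theorem 2.** *For every prior, there is a $Q$-safe comparison algorithm such that, for every $k$, every oracle obeying the standing assumption, and every integer $j\ge0$,*

$$\Pr\Big[T>\tau\big(\log\tfrac1Q+6j+1\big)\Big]\le10\cdot2^{-j}.$$

Conversely, every safe algorithm is limited by some prior. Call an algorithm *general* if it may ask any question $\sigma$ mapping indices to $\pm1$, receiving the reply $z_t\sigma(k)$.

▶ **Theorem 3.** *Fix a $Q$-safe general algorithm. The bound*

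$$\Pr\Big[\text{it returns }k\text{ and }T<\tau\big(\log\tfrac1Q-j-2\big)\Big]\le2^{-j}\quad\text{for all }k\text{ and all real }j\ge0$$

*holds in each of the following senses.*

*(a) There is a prior $\mu$ for which it holds on every fixed sequence $z$.*

*(b) There is a distribution $\pi$ such that, for every law $\nu$, it holds when the score is computed from $\pi\times\nu$ and $z$ is drawn from $\nu$.*

Here and below, a sequence drawn from a law is independent of the algorithm's coins.

#### Our Contribution to Specific Kinds of Noise

In the original model, Theorem 2 sharpens the bounds of [8] and [10].

▶ **Corollary 4.** *Given $p\in(1/2,1)$, there is a $Q$-safe comparison algorithm whose expected cost in the Noisy Comparison Model with parameter $p$ is, for every $k$, at most*

$$\frac{\ell(k)+\log\frac1Q+41}{I(p)}.$$

Theorem 1 yields an algorithm that needs no information about the noise.

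▶ **Corollary 5.** *There is a single $Q$-safe comparison algorithm with all of the following properties.*

*(a) If $z_1\cdots z_t$ contains $e$ errors and $t\,I(e/t)\ge\ell(k)+\log\frac1Q+3\log(t+1)+3$, then $T\le t$.*

*(b) If $z$ is drawn from a stationary ergodic law of entropy rate $\bar H<1$, then for almost every $z$,*

$$T\le(1+o(1))\,\frac{\log(k/Q)}{1-\bar H}\qquad\text{as }k/Q\to\infty .$$

*The $o(1)$ term depends on $z$, but not on $n$ or on the coins.*

*(c) If, in addition, $z_t$ is a function of the state of a stationary irreducible finite Markov chain, then the same bound holds for $\mathbb E[T]$, with an $o(1)$ term depending on the law.*

Part (c) includes independent errors with an unknown $p\neq1/2$, as well as finite-state burst noise. The leading constant is optimal.

▶ **Corollary 6.** *Fix $\varepsilon\in(0,1)$ and a law as in Corollary 5(b). For every $Q$-safe general algorithm and every positive integer $m\le n/2$, there is a target $k\in[m,2m)$ that is returned within $(1-\varepsilon)\log(k/Q)/(1-\bar H)$ questions with probability only $o(1)$, as $m/Q\to\infty$.*

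Finally, comparisons can replace arbitrary questions at the price of a constant factor in the tolerance.

▶ **Corollary 7.** *There is an absolute constant $K$ with the following property. For every $Q$-safe general algorithm $A$ with $KQ\le1/2$, there is a $KQ$-safe comparison algorithm $A'$ such that, for all $k$, $t$ and fixed $z$: if $A$ returns $k$ within $t$ questions with probability at least $1/2$, then $A'$ halts within $t$ comparisons with probability at least $0.99$.*

## 2 Related Work

**Independent errors.** Querying the median of a posterior goes back to Horstein [14]. Burnashev and Zigangirov [5] introduced the random choice between the two questions adjacent to the median, which we also use. For bounded lists and known $p$, their work and that of Dereniowski, Łukasiewicz and Uznański [6] give expected cost $\log(n/Q)/I(p)+O_p(1)$.

Gu and Xu [13] found the optimal coefficient of $\log\frac1Q$ in that setting, namely $2/\big((2p-1)\log\frac p{1-p}\big)$. This is smaller than our coefficient $1/I(p)$. Corollary 6 shows that safe algorithms cannot attain it.

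Karp and Kleinberg [15] and Gretta and Price [11] let the error probability depend on the element compared. Their model and ours are incomparable. Our weight-preserving update of the median is the one used in [11].

**Adversarial errors.** Searching with a bounded number or fraction of lies is classical [1, 4, 7, 18]. There, the adversary sees each question, but correctness rests on a bound on the lies that is known in advance.

**Channel coding.** A stationary ergodic additive binary channel has feedback capacity $1-\bar H$ [2]. Shayevitz and Feder [20] adapted Horstein's scheme to individual error sequences. Lomnitz and Feder [16] used random codes that are decoded once the implied errors become compressible, and the form of our halting condition comes from their work. These schemes are not comparison searches: in the first, the sender also transmits information about the noise, and the second needs arbitrary questions. To our knowledge, no guarantee of this kind was known for comparisons.

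**Techniques.** Using a change of sign to keep a gambler's capital from growing is the idea of defensive forecasting [21]. Our verification statistic has the form of the sequential randomisation tests of Grünwald, Henzi and Lardy [12]. The function $\ell$ comes from unbounded search [3], and the mixture over Markov orders in the appendix is due to Ryabko [19].

## 3 An Almost Optimal Algorithm

In this section, we prove Theorem 1. When $n$ is finite, we allow a question $n+1$, whose true answer is always $-1$. It is implemented by asking question $1$ and negating the reply, so it too is answered with $z_t\sigma_{n+1}(k)$.

Each index $x$ explains the replies so far by its own error string $u_x$, and uses the prior to bet on the next symbol of that string. The algorithm rests on two observations.

- Different indices may predict errors in opposite directions. Even so, some mixture of two *adjacent* questions balances all the bets.
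- Questions $h$ and $h+1$ have the same true answer unless $k=h$. Hence any dependence of the reply on our choice between them is evidence that $k=h$, whatever the errors are.

### 3.1 The Algorithm

Each index $x$ holds a string $u_x$, a *search weight* $S(x)$, and a *verification value* $V(x)$. Initially, $u_x=\emptyset$, $S(x)=\mu(x,\emptyset)$ and $V(x)=1$. At the start of each step, define

$$\lambda_x=\frac{\mu(x,u_x{+})-\mu(x,u_x{-})}{\mu(x,u_x)}\in(-1,1),\qquad D_i=\sum_xS(x)\lambda_x\sigma_i(x).$$

Each step at most doubles each weight, so these sums converge absolutely.

▶ **Lemma 8.** *There are an index $h$ and a number $\alpha\in[0,1]$ with $\alpha D_h+(1-\alpha)D_{h+1}=0$.*

**Proof.** If $D_1=0$, take $h=1$ and $\alpha=1$. Otherwise, observe that $D_{n+1}=-D_1$ for finite $n$, and $D_i\to-D_1$ for infinite $n$. In both cases, some $h$ has $D_hD_{h+1}\le0$, so that $0$ lies between $D_h$ and $D_{h+1}$. ◀

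We call $h$ the *pivot*, and write $\bar\sigma=\alpha\sigma_h+(1-\alpha)\sigma_{h+1}$. Then

$$\sum_xS(x)\lambda_x\bar\sigma(x)=0,\qquad\text{and}\qquad\sigma_h(x)=\sigma_{h+1}(x)=\bar\sigma(x)\ \text{ for all }x\ne h.\tag{1}$$

During a run, some indices receive distinct *ranks* $1,2,\dots$, in this order.

**Algorithm 3.1** Repeat the following step.

1. Choose $h$ and $\alpha$ by Lemma 8.
2. If $h$ has no rank, give it the next rank.
3. Let $i=h$ with probability $\alpha$, and $i=h+1$ otherwise. Ask question $i$, and let $y$ be the reply.
4. For every $x$, append $y\sigma_i(x)$ to $u_x$, and multiply $S(x)$ by $1+\lambda_xy\bar\sigma(x)$.
5. Multiply $V(h)$ by $\dfrac{1+\lambda_hy\sigma_i(h)}{1+\lambda_hy\bar\sigma(h)}$. If now $V(h)\ge r(r+1)/Q$, where $r$ is the rank of $h$, return $h$.

Throughout a step, the $\lambda_x$ keep the values they had at its start.

### 3.2 Analysis

A subscript $t$ denotes a value after step $t$. All values are frozen once the algorithm halts.

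▶ **Lemma 9.** *After each step $t$ of a run, $\sum_xS_t(x)=1$ and $S_t(k)V_t(k)=2^{\Gamma_t}$.*

**Proof.** By (1), line 4 preserves the total weight. For every $x$, whether or not it is the pivot, a step multiplies $S(x)V(x)$ by

$$1+\lambda_xb=\frac{2\mu(x,u_xb)}{\mu(x,u_x)},\qquad b=y\sigma_i(x),$$

where $u_x$ is the string before the step. For $x=k$, the appended symbol is $b=z_t$. The product therefore telescopes to $2^t\mu(k,z_1\cdots z_t)$. ◀

We use the following standard maximal inequality.

▶ **Fact 1** (Ville's inequality). *If $(X_t)$ is a nonnegative martingale and $a>0$, then $\Pr[\exists t:X_t\ge a]\le\mathbb E[X_0]/a$.*

Our martingales refer to the filtration in which $\mathcal F_{t-1}$ contains everything determined before the coin of step $t$. By the standing assumption, this includes $z_t$.

▶ **Lemma 10.** *Algorithm 3.1 is $Q$-safe.*

**Proof.** Suppose that the pivot of step $t$ is $h\ne k$. By (1), the reply is $y=z_t\bar\sigma(k)$ for both outcomes of the coin. Thus

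$$y\text{ is determined by }\mathcal F_{t-1},\qquad\mathbb E[\sigma_i(h)\mid\mathcal F_{t-1}]=\bar\sigma(h).\tag{2}$$

So the factor in line 5 has conditional mean $1$.

Fix a rank $r$. Let $X_t=V_t(x)$ if rank $r$ has been given to some $x\neq k$ by the end of step $t$, and let $X_t=1$ otherwise. An index has $V=1$ when it receives its rank. Hence $X_t$ changes only in line 5, and only when the pivot is a wrong index that held rank $r$ before the coin was tossed. It follows that $X_t$ is a nonnegative martingale.

By Fact 1, a wrong index of rank $r$ is returned with probability at most $Q/(r(r+1))$. These bounds sum to $Q$. ◀

**Proof of Theorem 1.** Safety is Lemma 10. Suppose that the algorithm continues after step $t\ge1$. At most $t$ ranks have been given out, so $V_t(k)<t(t+1)/Q$. By Lemma 9, $2^{\Gamma_t}\le V_t(k)<t(t+1)/Q$. ◀

## 4 A Constant-Overhead Algorithm

The overhead in Theorem 1 arises because every pivot takes a share of the error tolerance. We now make an index earn its rank.

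An unranked pivot keeps the whole outcome of its bet in its search weight. This changes the total weight, and we record the change in a *credit* $C(h)$, initially $0$. The credit of a wrong index is a martingale. The credit of $k$ need not be, but it stops changing once $k$ is ranked.

### 4.1 The Algorithm

**Algorithm 4.1** Repeat the following step.

1. Choose $h$ and $\alpha$ by Lemma 8. Draw and ask question $i$ as in Algorithm 3.1, and let $y$ be the reply.
2. If $h$ has a rank, perform lines 4 and 5 of Algorithm 3.1.
3. Otherwise:
   - add $S(h)\lambda_hy\,\big(\sigma_i(h)-\bar\sigma(h)\big)$ to $C(h)$;
   - for every $x$, append $y\sigma_i(x)$ to $u_x$, and multiply $S(x)$ by $1+\lambda_xy\sigma_i(x)$;
   - if now $C(h)\ge1$, give $h$ the next rank.

### 4.2 Analysis

The proof of Lemma 10 applies unchanged, so Algorithm 4.1 is $Q$-safe. Each product $S(x)V(x)$ is multiplied by the same factor as before, so we still have

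$$S_t(k)V_t(k)=2^{\Gamma_t}.\tag{3}$$

Let $W_t=\sum_xS_t(x)$. By (1), each step changes $W$ and $C(h)$ by the same amount. Hence

$$W_t=1+\sum_xC_t(x),\qquad 0<W_t\le2W_{t-1}.\tag{4}$$

▶ **Lemma 11.** *Let $R\ge4$ be an integer. With probability at least $1-10/R$, we have $W_t<R^2$ for all $t$, and $k$ does not receive a rank larger than $R^2$.*

**Proof.** Let $M_t=\sum_{x\ne k}C_t(x)$ and $\Delta_t=M_t-M_{t-1}$. Only the credit of the pivot can change in a step, and $|\Delta_t|\le2W_{t-1}\le2^t$. By (2), $M_t$ is a martingale. The process

$$M_t^2-\sum_{x\ne k}C_t(x)^2\tag{5}$$

is also a martingale, because its increment is $2\big(M_{t-1}-C_{t-1}(h)\big)\Delta_t$, where $h$ is the pivot of step $t$.

Let $\kappa$ be the step in which $k$ receives its rank, with $\kappa=\infty$ if it never does. Put $Y_t=2+M_t$. For $t<\kappa$ we have $C_t(k)<1$, so (4) gives $0<W_t<Y_t$. In step $\kappa$ the pivot is $k$, so $Y_\kappa=Y_{\kappa-1}$. Thus $Y$, stopped at $\kappa$, is a positive martingale of mean $2$. Moreover, $Y_t\le3Y_{t-1}$ for $t\le\kappa$. We exclude three events.

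*Event 1: $Y_t\ge R$ for some $t\le\kappa$.* By Fact 1, this has probability at most $2/R$.

*Event 2: at least $R^2$ wrong indices are ranked by step $\kappa'$,* where $\kappa'$ is the smaller of $\kappa$ and the first $t$ with $Y_t\ge R$. Fix $t$, and let $s=\min\{t,\kappa'\}$. Then $0<Y_s\le3R$. Since (5) and $M$ are martingales starting at $0$,

$$\mathbb E\Big[\sum_{x\ne k}C_s(x)^2\Big]=\mathbb E[M_s^2]=\mathbb E[Y_s^2]-4\le3R\,\mathbb E[Y_s]=6R .$$

A ranked index keeps a credit of at least $1$ forever. Letting $t\to\infty$, the expected number of wrong indices ranked by step $\kappa'$ is therefore at most $6R$. By Markov's inequality, Event 2 has probability at most $6/R$.

*Event 3: $\kappa<\infty$, $W_\kappa\le2R$, and $W_t\ge R^2$ for some $t\ge\kappa$.* After step $\kappa$ the credit of $k$ is constant, so $W_t=W_\kappa+M_t-M_\kappa$ is a positive martingale. By Fact 1, applied conditionally on $\mathcal F_\kappa$, Event 3 has probability at most $2/R$.

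Suppose that none of these events occurs. Then $\kappa'=\kappa$, and $W_t<R$ for $t<\kappa$. If $\kappa$ is finite, then $W_\kappa<2R$ by (4), and so $W_t<R^2$ for all $t\geq\kappa$. Fewer than $R^2$ indices are ranked before $k$, so its rank is at most $R^2$. ◀

**Proof of Theorem 2.** The probability bound is trivial for $j\le3$. Otherwise, apply Lemma 11 with $R=2^j$, and suppose that its conclusion holds. If the algorithm continues after step $t$, then $S_t(k)<R^2$ and $V_t(k)<R^2(R^2+1)/Q\le2R^4/Q$. By (3),

$$\Gamma_t<\log\frac{2R^6}Q=\log\frac1Q+6j+1 .$$

Hence $T\le\tau(\log\frac1Q+6j+1)$. ◀

## 5 A Matching Lower Bound

Fix a $Q$-safe general algorithm. When the $z_t$ are independent fair coins, so are the replies, whatever the target and the questions. The probability $a_x$ that the algorithm then returns $x$ does not depend on the target.

▶ **Lemma 12.** $\sum_xa_x\le2Q$.

**Proof.** Safety gives $\sum_{x\ne k}a_x\le Q$ for every $k$. Add the cases $k=1$ and $k=2$. ◀

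Fix any positive distribution $\pi_0$ on the indices.

**Proof of Theorem 3(a).** For target $x$ and fair-coin errors, let $a(x,u)$ be the probability that $z$ begins with $u$ and the algorithm returns $x$. Then $a(x,u)=a(x,u{+})+a(x,u{-})$ and $a(x,\emptyset)=a_x$. Define

$$\mu(x,u)=\frac{a(x,u)}{4Q}+c\,\pi_0(x)2^{-|u|},\qquad c=1-\frac1{4Q}\sum_xa_x .$$

By Lemma 12, $c\ge1/2$, so $\mu$ is a prior.

Fix $k$ and $z$, and let $F(t)$ be the probability that the algorithm returns $k$ within $t$ questions. This depends on $z$ only through $z_1\cdots z_t$, so $a(k,z_1\cdots z_t)\ge2^{-t}F(t)$. Therefore

$$F(t)\le4Q\cdot2^{\Gamma_t}.\tag{6}$$

For every $t<\tau(\log\frac1Q-j-2)$, this gives $F(t)\le2^{-j}$. Taking the supremum over these $t$ proves the claim. ◀

**Proof of Theorem 3(b).** Let $\pi(x)=\mu(x,\emptyset)$ for the prior just defined, so that $a_x\le4Q\pi(x)$. Fix the target $k$. Let $f(u)$ be the probability that the algorithm returns $k$ after exactly $|u|$ questions, when the errors begin with $u$. Then $\sum_u2^{-|u|}f(u)=a_k$.

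If the algorithm returns $k$ before time $\tau(\log\frac1Q-j-2)$, then its final score under $\pi\times\nu$ is below $\log\frac1Q-j-2$. Equivalently, the string $u=z_1\cdots z_T$ satisfies

$$\nu(u)<\frac{2^{-j}\,2^{-|u|}}{4Q\pi(k)} .$$

Summing $\nu(u)f(u)$ over all such strings gives at most $2^{-j}a_k/(4Q\pi(k))\le2^{-j}$. ◀

## 6 Conclusion

Result-sensitive search needs neither independent errors nor a known error rate, provided that each error is decided before its question is drawn. For safe algorithms, the cost on an individual error sequence is governed by the time at which the score reaches $\log\frac1Q$. Theorems 2 and 3 locate this threshold to within a constant number of bits, with exponential tails on both sides.

Our bound that holds on every run, Theorem 1, has a logarithmic overhead. We do not know whether a constant overhead can also be guaranteed on every run.

## A Appendix: Proofs of the Corollaries

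Rissanen [17] showed that $\sum_{x\ge1}2^{-\ell(x)}<3$. In Sections A.1 and A.2, we take $\pi(x)$ proportional to $2^{-\ell(x)}$ on the indices of $L$. Then $\log(1/\pi(k))\le\ell(k)+2$ for every $n$.

### A.1 Independent Errors with a Known Rate

**Proof of Corollary 4.** Run Algorithm 4.1 with the prior $\pi\times\nu$, where $\nu$ is the law of the errors in the Noisy Comparison Model. The score is then a random walk started at $\log\pi(k)$. Its increments are bounded, are at most $1$, and have mean $I(p)>0$. For $b>0$, Wald's identity gives

$$b+\log\frac1{\pi(k)}\ \le\ I(p)\,\mathbb E[\tau(b)]\ \le\ b+\log\frac1{\pi(k)}+1 .$$

Put $\tau_j=\tau(\log\frac1Q+6j+1)$. Then

$$I(p)\,\mathbb E[\tau_0]\le\ell(k)+\log\tfrac1Q+4,\qquad I(p)\,\mathbb E[\tau_{j+1}-\tau_j]\le7.$$

Since $\tau_j\to\infty$, we have

$$T\le\tau_0+\sum_{j\ge0}(\tau_{j+1}-\tau_j)\,\mathbf 1[T>\tau_j].$$

Condition on $z$, which fixes every $\tau_j$. Theorem 2, applied to this fixed sequence, gives $\Pr[T>\tau_j\mid z]\le\min\{1,10\cdot2^{-j}\}$. These bounds sum to $21/4$. Averaging over $z$,

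$$I(p)\,\mathbb E[T]\le\ell(k)+\log\tfrac1Q+4+7\cdot\tfrac{21}4<\ell(k)+\log\tfrac1Q+41 .\qquad ◀$$

### A.2 Unknown and Correlated Errors

A Markov law of order $d\geq0$ has one error probability for each of the $2^d$ strings of $d$ preceding symbols, called contexts. We take the symbols before time $1$ to be $+1$. Let $U_d$ be the average of these laws when their parameters are independent and uniform in $[0,1]$. Let $U=\sum_{d\ge0}2^{-d-1}U_d$.

For integers $a,b\ge0$ and every $\theta\in[0,1]$,

$$\int_0^1s^a(1-s)^b\,ds=\frac1{(a+b+1)\binom{a+b}a}\ge\frac{\theta^a(1-\theta)^b}{a+b+1}.$$

Apply this to each context. For every order-$d$ Markov law $\nu$ and every string $u$ of length $t$, we obtain $U(u)\ge2^{-d-1}(t+1)^{-2^d}\nu(u)$.

**Proof of Corollary 5.** Run Algorithm 3.1 with the prior $\pi\times U$. Let $B=\ell(k)+2+\log\frac1Q$, which is $(1+o(1))\log\frac kQ$ as $k/Q\to\infty$. For an order-$d$ Markov law $\nu$, put $G_t=t+\log\nu(z_1\cdots z_t)$. By Theorem 1, we have $T\le t$ whenever

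$$G_t\ge B+d+1+(2^d+2)\log(t+1).\tag{7}$$

For (a), take $d=0$ and error probability $e/t$, so that $G_t=t\,I(e/t)$.

For (b), fix $\varepsilon\in(0,1/4)$. The conditional entropy of $z_{d+1}$ given $z_1\cdots z_d$ tends to $\bar H$. Take $d$ large, and define $\nu$ by mixing the true conditional probabilities with a sufficiently small proportion of the uniform distribution. For contexts of probability zero, use the uniform distribution.

The increments of $G_t$ are then bounded. For $t>d$, they are a fixed function of $z_{t-d}\cdots z_t$, with mean $g\ge(1-\varepsilon)(1-\bar H)$. Let

$$t_0=\Big\lceil \frac B{(1-2\varepsilon)g}\Big\rceil .$$

For large $B$ and all $t\ge t_0$, the right side of (7) is at most $(1-\varepsilon)gt$. Hence, for these $t$,

$$T>t\quad\Longrightarrow\quad G_t<(1-\varepsilon)gt .\tag{8}$$

By the ergodic theorem, $G_t/t\to g$ almost surely. So, for almost every $z$, we have $T\le t_0$ once $B$ is large enough. Letting $\varepsilon\to0$ along a sequence proves (b).

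For (c), the increments of $G_t$ for $t>d$ are a function of the last $d+1$ states of the chain. These tuples, restricted to those of positive probability, form an irreducible finite Markov chain. Solving its Poisson equation expresses $G_t-gt$ as a martingale with bounded increments plus a bounded term. Azuma's inequality then gives $\Pr[G_t<(1-\varepsilon)gt]\le c_1e^{-c_2t}$, with $c_1,c_2>0$ depending only on the law and $\varepsilon$. By (8), $\mathbb E[T]\le t_0+O(1)$. Again, let $\varepsilon\to0$. ◀

### A.3 Consequences of the Lower Bound

**Proof of Corollary 6.** Let $\nu$ be the law of the errors, and take $\pi$ from Theorem 3(b). Some $k\in[m,2m)$ has $\pi(k)\le1/m\le2/k$. Put $B=\log\frac kQ$ and $G_t=t+\log\nu(z_1\cdots z_t)$.

The Shannon–McMillan–Breiman theorem states that $G_t/t\to1-\bar H$ almost surely. So, with probability $1-o(1)$, every $t\le(1-\varepsilon)B/(1-\bar H)$ satisfies $G_t\le(1-\varepsilon/2)B$. For these $t$,

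$$\Gamma_t=G_t+\log\pi(k)\le\log\tfrac1Q-\tfrac{\varepsilon B}2+1 .$$

All these times then precede $\tau(\log\frac1Q-j-2)$, where $j=\varepsilon B/2-4$. By Theorem 3(b), the algorithm returns $k$ at one of them with probability at most $o(1)+2^{-j}=o(1)$. ◀

**Proof of Corollary 7.** Let $K=2^{64}$. Let $A'$ be Algorithm 4.1, run with tolerance $KQ$ and the prior constructed from $A$ in Theorem 3(a). If $F(t)\ge1/2$, then (6) gives

$$\Gamma_t\ge\log\tfrac1Q-3=\log\tfrac1{KQ}+61 .$$

By Theorem 2 with $j=10$, $A'$ halts within $t$ comparisons with probability at least $1-10\cdot2^{-10}>0.99$. ◀
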